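\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Op}{\mathrm{Op}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Asymptotic Equivalence for Non-Stationary Heavy-Tailed Time Series:\\ A Poisson Regression for the Local Cepstrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study time-varying ARMA processes, of finite or infinite order and started at rest, whose innovations have tail index $\alpha\in(0,2)$ and a known, Lipschitz log-density. The models are causal, invertible and identifiable, and their coefficient curves are H\"older of order $s$ and decay geometrically in the lag. For $s>\max\{\alpha^{-2},(2-\alpha)^{-1}\}$ we prove that the sample is globally asymptotically equivalent, in Le Cam's sense, to a linear regression with independent errors on a Poisson design. The regression functions are the Taylor coefficients of the logarithm of the local transfer function. The equivalence is realized by a sequential transformation of the data. For $\alpha\le1$, which includes Cauchy innovations, the threshold $\alpha^{-2}$ is sharp, already for first order autoregressions. For $1<\alpha<2$ the theorem, which covers a class of design intensities, is shown to fail below $\max\{\alpha^{-1},(4-2\alpha)^{-1}\}$. This locates its threshold within a factor of two; the exact value in that range is left open.

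\bigskip
\noindent\textbf{AMS Subject Classification}: Primary 62B15; secondary 62M10, 62G08.\\
\textbf{Keywords}: cepstrum, infinite variance, Le Cam distance, local stationarity, Poisson process.
\end{abstract}

\section{Introduction}

Local stationarity, in the sense of Dahlhaus (1997), turns a time series with drifting dynamics into a nonparametric problem about curves on the unit interval. For smooth Gaussian models this problem has a canonical form. The sample carries asymptotically the same information as the logarithm of the time-varying spectral density observed in white noise (Butucea, Meister and Rohde, 2024). Estimation, testing and confidence sets can then be studied in a model that is linear in the unknown function and free of serial dependence.

With infinite variance there is no spectral density. Akashi, Fokianos and Hirukawa (2022) extended local stationarity to this case by working with time-varying MA($\infty$) and ARMA representations. For autoregressions they proved that a self-weighted local least absolute deviation estimator is asymptotically normal at the rate $\sqrt{Th}$, where $T$ is the sample size and the bandwidth satisfies $Th^3\to0$. They also raised the questions of optimal weighting, uniform convergence and testing. Behind all three lies a more basic one: how much information does such a sample contain, and what takes the place of the white noise model?

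This paper gives an answer for smooth coefficient curves and a known innovation law. Let $\psi(u,z)$ be the local transfer function and write $\log\psi(u,z)=\sum_{j\ge1}c_j(u)z^j$. Under the assumptions of Theorem \ref{thm:1}, observing the series is asymptotically equivalent to observing a Poisson process of shocks, with times $U_i$ and sizes $\xi_i$, together with
\begin{equation}\label{eq:limit}
Z_{ij}=\xi_i\,c_j(U_i)+\eta_{ij},\qquad j=1,2,\ldots,
\end{equation}
where the $\eta_{ij}$ are independent copies of the innovation. Every decision problem with bounded loss therefore has asymptotically the same solution in the two models.

\subsection{Related work}

Point process methods for stationary heavy-tailed linear processes go back to Davis and Resnick (1985). Rates faster than $\sqrt T$ were obtained by Davis, Knight and Liu (1992) for M-estimators, by Mikosch et al.\ (1995) for the Whittle estimator, and by Andrews, Calder and Davis (2009) for maximum likelihood. The idea that a large shock is followed by independent noisy readings of the parameter is already present in the limiting objective functions of Davis, Knight and Liu. These results concern finitely many parameters near a fixed value. Self-weighting (Ling, 2005) discounts the large shocks in order to obtain a normal limit.

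Global equivalence theory for nonparametric models began with Brown and Low (1996) and Nussbaum (1996). Grama and Neumann (2006) proved a local result for nonlinear autoregression. Golubev, Nussbaum and Zhou (2010) treated stationary Gaussian sequences, and Butucea, Meister and Rohde (2024) locally stationary ones. The likelihood is locally Gaussian in all these problems. Poisson limits appear in Meister and Rei{\ss} (2013), for regression with independent non-regular errors, and in the parametric GARCH experiments of Buchmann and M\"uller (2012). We know of no earlier nonparametric equivalence theorem for linear processes with infinite variance. The use of the cepstrum as a time series parameter is classical; see Bloomfield (1973).

\subsection{Contribution and outline}

Section \ref{sec:model} introduces the model. Proposition \ref{prop:1} shows that residuals computed at a nearby parameter depend on the parameter error, to first order, only through the error in the cepstrum. Section \ref{sec:main} contains the equivalence, Theorem \ref{thm:1}. Its proof rests on a measure-preserving exchange of two coordinates (Lemma \ref{lem:swap}), which assigns each residual the role either of a shock or of a reading of an earlier shock. Localization is done by an estimator that uses only the past. Corollary \ref{cor:1} shows that the limit cannot be replaced by a Gaussian shift experiment. Theorem \ref{thm:2} gives necessary smoothness conditions, which match the sufficient one for $\alpha\le1$ and leave a gap for $1<\alpha<2$. All proofs are in the Appendix.

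\paragraph{Notation}
We put $\phi(x)=\min(1,x^2)$ and write $\I$ for an indicator. For $k=\lceil s\rceil$, the norm $\|g\|_{C^s}$ is the sum of the supremum norms of $g,\ldots,g^{(k-1)}$ on $[0,1]$ and the H\"older seminorm of $g^{(k-1)}$ of order $s-k+1$. The coefficient of $z^j$ in a power series $g(u,z)$ is $g_j(u)$, and $\partial$ is the derivative in $u$. For probability measures, $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\|P-Q\|\le H(P,Q)$. The Le Cam distance $\Delta$ between experiments $(P_\theta)$ and $(Q_\theta)$ is the larger of $\inf_K\sup_\theta\|KP_\theta-Q_\theta\|$ and $\inf_K\sup_\theta\|KQ_\theta-P_\theta\|$, where $K$ ranges over Markov kernels. For a loss with values in $[0,1]$, any risk function available in one experiment can be matched within $\Delta$ in the other (Le Cam and Yang, 2000).

\section{Time-varying ARMA models with heavy-tailed innovations and their local cepstrum}\label{sec:model}

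\begin{assumption}\label{ass:1}
The innovations $\epsilon_1,\epsilon_2,\ldots$ are i.i.d.\ with a known positive density $f$, and
\begin{enumerate}[label=(\roman*),nosep]
\item $\bar F(x):=P(|\epsilon_1|>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$;
\item $\log f$ is Lipschitz.
\end{enumerate}
\end{assumption}

No symmetry or centering is required. Student's law with $\alpha$ degrees of freedom and the symmetric $\alpha$-stable law satisfy the assumption.

The parameter is a pair $\theta=(a,b)$ of real power series $a(u,z)$ and $b(u,z)$, $u\in[0,1]$, with $a_0=b_0=1$. We observe $Y=(Y_1,\ldots,Y_T)^\top$, defined by
\begin{equation}\label{eq:model}
\sum_{j=0}^{t-1}a_j(t/T)\,Y_{t-j}=\sum_{j=0}^{t-1}b_j(t/T)\,\epsilon_{t-j},\qquad t=1,\ldots,T.
\end{equation}
The process thus starts at rest. Its local transfer function is $\psi=b/a$. Quantities attached to a second parameter $\tilde\theta$ carry a tilde, and similarly for other accents. Let $\cE_T$ be the experiment \eqref{eq:model} with $\theta$ in a set $\Theta$ of the following kind.

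\begin{assumption}\label{ass:2}
There are $s>0$, $L<\infty$ and $\rho\in(0,1)$ such that, for all $\theta,\tilde\theta\in\Theta$ and $u\in[0,1]$,
\begin{enumerate}[label=(\roman*),nosep]
\item $\|a_j\|_{C^s}\le L\rho^j$ and $\|b_j\|_{C^s}\le L\rho^j$ for all $j$;
\item $|a(u,z)|\ge1/L$ and $|b(u,z)|\ge1/L$ for $|z|\le1$;
\item $\sup_j\{|a_j(u)-\tilde a_j(u)|+|b_j(u)-\tilde b_j(u)|\}\le L\sum_j|\psi_j(u)-\tilde\psi_j(u)|$.
\end{enumerate}
\end{assumption}

Condition (iii) expresses identifiability. In the next two examples it follows from (i) and (ii) after enlarging $L$.

\begin{example}
If $a\equiv1$ we have a time-varying MA($\infty$) model, and (iii) is trivial. If $b\equiv1$ we have a tvAR model of finite or infinite order, and (iii) follows from $a-\tilde a=a\tilde a(\tilde\psi-\psi)$. A special case is the class $\Theta_1(s,L)$ of tvAR(1) models
\[
Y_t=\beta(t/T)Y_{t-1}+\epsilon_t,\qquad \sup_u|\beta(u)|\le1/2,\quad\|\beta\|_{C^s}\le L.
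\]
\end{example}

\begin{example}
Consider tvARMA($p,q$) models for which the Sylvester determinant of $a(u,\cdot)$ and $b(u,\cdot)$, taken with degrees $p$ and $q$, is bounded away from zero. Then (iii) follows by solving the linear system $\tilde a(b-\tilde b)-\tilde b(a-\tilde a)=a\tilde a(\psi-\tilde\psi)$.
\end{example}

By (ii) we may define the \emph{local cepstrum}
\[
c(u,z)=\log\psi(u,z)=\sum_{j\ge1}c_j(u)z^j .
\]
In the tvAR(1) model, $c_j=\beta^j/j$. For a power series $g$, let $\Op(g)$ be the lower triangular $T\times T$ matrix with $\Op(g)_{t,t-j}=g_j(t/T)$. Then $Y=\Psi_\theta\epsilon$, where $\Psi_\theta=\Op(a)^{-1}\Op(b)$. The residuals computed at $\tilde\theta$ are $\Psi_{\tilde\theta}^{-1}\Psi_\theta\epsilon$.

\begin{proposition}\label{prop:1}
Let Assumption \ref{ass:2} hold with $s>1$, and fix $0<\delta_1<\delta_2$. There are $C<\infty$ and $\rho_1\in(0,1)$ such that the following hold for large $T$ and all $\theta,\tilde\theta\in\Theta$.
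\begin{enumerate}
\item The $j$th coefficients of $1/a$, $1/b$, $\psi$, $1/\psi$ and $c$ have $C^s$ norm at most $C\rho_1^j$. The entries on the $j$th subdiagonals of $\Psi_\theta$, $\Psi_\theta^{-1}$, $\Psi_{\tilde\theta}^{-1}\Psi_\theta$ and $T\{\Psi_\theta-\Op(\psi)\}$ are bounded by $C\rho_1^j$. For every $u$, each of $\sum_j|\psi_j(u)-\tilde\psi_j(u)|$ and $\sum_j|c_j(u)-\tilde c_j(u)|$ is at most $C$ times the other.
\item Suppose that all coefficients of $a-\tilde a$ and $b-\tilde b$ are bounded on $[0,t/T]$ by some $\gamma\in[T^{-\delta_2},T^{-\delta_1}]$. Then $|(\Psi_{\tilde\theta}^{-1}\Psi_\theta)_{t,t-j}|\le C\gamma\log T$ for $1\le j<t$. If also their derivatives are bounded on $[0,t/T]$ by $T\gamma'$, where $\gamma'\ge\gamma/T$, then
\[
\bigl|(\Psi_{\tilde\theta}^{-1}\Psi_\theta)_{t,t-j}-(c_j-\tilde c_j)(t/T)\bigr|\le C(\gamma^2+\gamma')\log^2T,\qquad 1\le j<t .
\]
\end{enumerate}
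\end{proposition}

The first part is the usual local approximation; compare Dahlhaus and Polonik (2009, Prop.~2.4) and Akashi et al.\ (2022, Prop.~2). Its error $O(1/T)$ is too large for our purposes when $\alpha\le1$, because the largest shock has size about $T^{1/\alpha}$. The second part supplies the required refinement.

\section{Asymptotic equivalence to a Poisson regression}\label{sec:main}

\subsection{The limit experiment}

\begin{assumption}\label{ass:3}
The measurable function $\nu\ge0$ on $\R$ satisfies
\[
\int\phi(\gamma x)\,|\nu(x)-f(x)|\,dx\le\gamma^{\min(2,2\alpha)+o(1)}\qquad(\gamma\downarrow0).
\]
\end{assumption}

The choice $\nu=f$ is always allowed. For Student and symmetric stable innovations, $f(x)=\nu_0|x|^{-\alpha-1}+O(|x|^{-2\alpha-1})$ at infinity, so one may also take the stable L\'evy density $\nu(x)=\nu_0|x|^{-\alpha-1}$.

In the experiment $\cG_T(\nu)$ we observe the points $(U_i,\xi_i)$ of a Poisson process on $[0,1]\times\R$ with intensity $T\nu(x)\,du\,dx$, called the \emph{design}. We also observe their \emph{marks} $Z_{ij}$, given by \eqref{eq:limit}. The errors $\eta_{ij}$ are i.i.d.\ with density $f$ and independent of the design. The parameter set is again $\Theta$.

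\subsection{The equivalence theorem}

\begin{theorem}\label{thm:1}
Suppose that Assumptions \ref{ass:1}--\ref{ass:3} hold and that
\begin{equation}\label{eq:threshold}
s>\max\Bigl\{\frac1{\alpha^2},\ \frac1{2-\alpha}\Bigr\}.
\end{equation}
Then $\Delta(\cE_T,\cG_T(\nu))=O(T^{-\delta})$ for some $\delta>0$.
\end{theorem}

\begin{remark}
The limit shares several useful properties of white noise. The cepstrum enters as a shift, and disjoint time intervals are independent. For the stable L\'evy density there is also an exact scaling. The map $(U,\xi)\mapsto((U-u_0)/h,(Th)^{-1/\alpha}\xi)$ turns the observations over $[u_0,u_0+h]$ into those of the model with $T=1$ and signals $(Th)^{1/\alpha}c_j(u_0+h\,\cdot)$.
\end{remark}

\begin{remark}
Condition \eqref{eq:threshold} arises as follows. Windows of $m=T^{\alpha s/(\alpha s+1)}$ observations determine the curves up to about $m^{-1/\alpha}$. Our transformation then incurs three squared Hellinger errors per observation. Nonlinear terms and overlapping shocks cost $m^{-2}$. Innovations of ordinary size cost $m^{-2/\alpha}$. Moving a shock by one time step costs $m^{-1-\alpha}$. Condition \eqref{eq:threshold} says that all three are $o(1/T)$.
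\end{remark}

\begin{corollary}\label{cor:1}
Under the assumptions of Theorem \ref{thm:1} the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Two classes of models that satisfy these assumptions and have the same set of local transfer functions give asymptotically equivalent experiments, when both are indexed by $\psi$.
\item For every $\delta>0$ there is a randomized estimator based on $Y$ such that $\sup_u\sum_j|\hat\psi_j(u)-\psi_j(u)|\le T^{-s/(\alpha s+1)+\delta}$ with probability tending to one, uniformly on $\Theta$.
\item For $\Theta=\Theta_1(s,L)$, no sequence of Gaussian shift experiments is asymptotically equivalent to $\cE_T$.
\end{enumerate}
\end{corollary}

\subsection{Necessity of the smoothness condition}

\begin{theorem}\label{thm:2}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold, and let $\Theta=\Theta_1(s,L)$ with $s,L>0$.
\begin{enumerate}[label=(\alph*)]
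\item If $s<\alpha^{-2}$, then $\Delta(\cE_T,\cG_T(\nu))\to1$. If $s=\alpha^{-2}$, $x^\alpha\bar F(x)$ has a positive finite limit and $L$ is large enough, then $\liminf\Delta(\cE_T,\cG_T(\nu))\ge1/2$.
\item If $s<\alpha^{-1}$, then $\liminf\Delta(\cE_T,\cG_T(\nu))\ge1/2$.
\item The intensity $\nu^+=\nu+\I_{[1,2]}$ also satisfies Assumption \ref{ass:3}. If $s<(4-2\alpha)^{-1}$, then $\Delta(\cG_T(\nu),\cG_T(\nu^+))\to1$, so $\cE_T$ cannot be asymptotically equivalent to both.
\end{enumerate}
\end{theorem}

For $\alpha\le1$ the right side of \eqref{eq:threshold} equals $\alpha^{-2}$, and part (a) shows that it cannot be lowered. For $1<\alpha<2$ it equals $(2-\alpha)^{-1}$. Part (c) shows that the divergence as $\alpha\uparrow2$ is unavoidable in a theorem that constrains only the tail of the design. We have not determined what happens between $\max\{\alpha^{-1},(4-2\alpha)^{-1}\}$ and $(2-\alpha)^{-1}$.

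\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thelemma}{A-\arabic{lemma}}
\renewcommand{\thesubsection}{A-\arabic{subsection}}
\setcounter{equation}{0}\setcounter{subsection}{0}
\section*{Appendix}

All bounds hold for large $T$, uniformly in the parameter. The constant $C$ and the positive exponent $\delta$ may change from line to line. We use standard facts on regular variation and Poisson processes from Bingham, Goldie and Teugels (1987) and Last and Penrose (2018).

\subsection{Auxiliary lemmas}

Write $f_\mu=f(\cdot-\mu)$. Assumption \ref{ass:1}(ii) gives $|\sqrt{f_\mu}-\sqrt f|\le C|\mu|\sqrt f$ for $|\mu|\le1$. Also $H(f_\mu,f)\ge|\int_0^\mu f|$. Hence
\begin{equation}\label{eq:hel}
C^{-1}\phi(\mu)\le H^2(f_\mu,f)\le C\phi(\mu).
\end{equation}
Recall that $H^2$ is subadditive over countable products.

Let $\bar\nu(x)=\int_{|y|>x}\nu(y)\,dy$. Assumption \ref{ass:3} with $\gamma=1/x$ shows that $\bar\nu\sim\bar F$. By Karamata's theorem, for large $x$,
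\begin{equation}\label{eq:kar}
\int\phi(y/x)\{\nu(y)+f(y)\}\,dy\le C\bar F(x).
\end{equation}
Suppose that a measure $\Pi$ integrates $y^2$ near zero and has mass at most $x^{-2\alpha+o(1)}$ outside $[-x,x]$. Integration by parts then gives
\begin{equation}\label{eq:two}
\int\phi(\gamma y)\,\Pi(dy)\le\gamma^{\min(2,2\alpha)+o(1)}\qquad(\gamma\downarrow0).
\end{equation}
This applies to the law of $\min(|\epsilon_1|,|\epsilon_2|)$.

The first lemma is a form of an inequality of Kabanov, Liptser and Shiryaev (1986).

\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite sequence $(W_t)$ with values in standard Borel spaces, specified by transition kernels. Let $H_t^2$ be the squared Hellinger distance between the two kernels for $W_t$, as a function of the past $W_{<t}$. For $0<x<1$,
\[
\|P-Q\|\le Q\Bigl(\sum_tH_t^2>x\Bigr)+2\sqrt x .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first $t$ with $\sum_{r\le t}H_r^2>x$. The event $\{\tau\le t\}$ is determined by $W_{<t}$. Let $P^\circ$ use the kernels of $P$ for $t<\tau$ and those of $Q$ for $t\ge\tau$. The affinity of $P^\circ$ and $Q$ is the total mass of the product of their geometric mean kernels. It is therefore an average over paths of $\prod_{t<\tau}(1-H_t^2/2)\ge1-x/2$. Thus $\|P^\circ-Q\|\le\sqrt x$. Finally, $\|P-P^\circ\|\le P^\circ(\tau<\infty)\le Q(\tau<\infty)+\sqrt x$.
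\end{proof}

For $M\ge0$ define an involution of $\R^2$ by
\[
\Gamma_M(x,z)=\begin{cases}(z,x),&\max(|x|,|z|)\le M,\\ (x,z),&\text{otherwise.}\end{cases}
\]
It preserves $f\otimes f$. It moves a shift from the first coordinate to the second, while leaving large values where they are.

\begin{lemma}\label{lem:swap}
If $|\lambda|\le M/2$, then for every $\mu$,
\[
H^2\bigl(\Gamma_M(f_\mu\otimes f),\,f\otimes f_\lambda\bigr)\le C\phi(\mu-\lambda)+C\phi(\lambda)\bar F(M/2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hel} and the triangle inequality we may take $\mu=\lambda$. The two densities then agree on $[-M,M]^2$. Outside this square they are $f_\lambda(x)f(z)$ and $f(x)f_\lambda(z)$. Comparing each with $f(x)f(z)$ bounds the squared distance by
\[
4\bar F(M)H^2(f_\lambda,f)+4\int_{|x|>M}(\sqrt{f_\lambda}-\sqrt f)^2\,dx .
\]
The integral is at most $C\lambda^2\bar F(M)$ if $|\lambda|\le1$. In all cases it is at most $\int_{|x|>M}(f_\lambda+f)\le2\bar F(M/2)$.
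\end{proof}

\begin{lemma}\label{lem:couple}
A Poisson process $(\xi_i)$ with intensity $\nu$ can be coupled with a variable $X$ of density $f$ and an indicator $\chi$ as follows. If $\chi=1$, then $X$ is one of the $\xi_i$, called the matched point. If $\chi=0$, no point is matched. Moreover,
\[
D(\gamma):=(1-\chi)\phi(\gamma X)+\sum_{i\ \mathrm{unmatched}}\phi(\gamma\xi_i)
\]
satisfies $\E D(\gamma)\le\gamma^{\min(2,2\alpha)+o(1)}$ as $\gamma\downarrow0$.
\end{lemma}

\begin{proof}
The point of largest modulus has the possibly defective density $g(x)=\nu(x)e^{-\bar\nu(|x|)}$. Couple it maximally with $X$, and let $\chi$ indicate equality. On $\{\chi=0\}$ the variable $X$ has density $(f-g)^+$. The unmatched points have intensity $\nu-\min(f,g)$. The sum of these two functions is
\[
|f-g|+\nu-g\le|f-\nu|+2\nu\min\{1,\bar\nu(|\cdot|)\}.
\]
The last term has mass at most $\bar\nu(x)^2$ outside $[-x,x]$. Apply Assumption \ref{ass:3} and \eqref{eq:two}.
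\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}

1. By Assumption \ref{ass:2}(i) and (ii), there is $R>1$ such that $a$ and $b$ are holomorphic, bounded, and bounded away from zero on $|z|\le R$. Their reciprocals, ratios and logarithms are then bounded in $C^s$ as functions of $u$, uniformly in $|z|\le R$. Cauchy's formula bounds the $C^s$ norms of the $j$th coefficients by $CR^{-j}$.

For $1\le R_1<R$, the norm $|M|_{R_1}=\sum_jR_1^j\max_t|M_{t,t-j}|$ is submultiplicative on lower triangular matrices. Since $(\Op(g)\Op(v))_{t,t-j}=\sum_{i\le j}g_i(t/T)v_{j-i}((t-i)/T)$,
\begin{equation}\label{eq:prod}
|\Op(g)\Op(v)-\Op(gv)|_{R_1}\le\frac1T\Bigl(\sum_jjR_1^j\|g_j\|_\infty\Bigr)\Bigl(\sum_jR_1^j\|\partial v_j\|_\infty\Bigr).
\end{equation}
Put $A=\Op(a)$ and $B=\Op(b)$. By \eqref{eq:prod}, $\Op(1/a)A=I+O(1/T)$ in this norm. A Neumann series gives
\begin{equation}\label{eq:inv}
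A^{-1}=\Op(1/a)+O(1/T),\qquad\text{and likewise}\qquad B^{-1}=\Op(1/b)+O(1/T).
\end{equation}
The matrix bounds follow with $\rho_1=1/R_1$, for any fixed $R_1\in(1,R)$. The comparison of the two sums follows from $\psi/\tilde\psi=\exp(c-\tilde c)$ in the Banach algebra $\ell^1$, in which $\psi$, $1/\psi$ and $c$ are bounded. When $\psi-\tilde\psi$ is small, one uses the power series of the logarithm.

2. Restrict all matrices to their first $t$ rows and columns and all functions to $[0,t/T]$, and use the norm $|\cdot|_1$. We have the identity
\begin{equation}\label{eq:id}
\Psi_{\tilde\theta}^{-1}\Psi_\theta-I=\tilde B^{-1}\tilde AA^{-1}\bigl\{(B-\tilde B)-(A-\tilde A)\tilde A^{-1}\tilde B\bigr\}.
\end{equation}
Let $g$ be $a-\tilde a$ or $b-\tilde b$. Splitting the sums at a large multiple of $\log T$ and using geometric decay, we get
\[
\sum_j\|g_j\|_\infty\le C\gamma\log T,\qquad\sum_jj\|g_j\|_\infty\le C\gamma\log^2T,\qquad\sum_j\|\partial g_j\|_\infty\le CT\gamma'\log T .
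\]
Only the last bound uses the hypothesis on derivatives. The first bound and \eqref{eq:id} prove the first assertion.

Since $\gamma\le T\gamma'$, the three bounds persist when $g$ is multiplied by any of $\tilde a$, $\tilde b$, $1/a$, $1/\tilde a$ and $1/\tilde b$. Each of the two products in \eqref{eq:id} contains exactly one factor $\Op(g)$. Replace the inverses using \eqref{eq:inv}, and then merge the factors one at a time using \eqref{eq:prod}. Every step has error at most $C\gamma'\log^2T$. The resulting matrix is $\Op$ of
\[
\frac{\tilde a}{\tilde b\,a}\Bigl\{b-\tilde b-(a-\tilde a)\frac{\tilde b}{\tilde a}\Bigr\}=\frac{\psi}{\tilde\psi}-1 .
\]
This series has $\ell^1$ norm at most $C\gamma\log T$. It therefore differs from $\log(\psi/\tilde\psi)=c-\tilde c$ by at most $C\gamma^2\log^2T$. \qed

\subsection{Proof of Theorem \ref{thm:1}}

Put
\[
J=\lceil\log^2T\rceil,\qquad m=T^{\alpha s/(\alpha s+1)},\qquad\kappa=\min(1+\alpha,2/\alpha)\in(1,2].
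\]
Condition \eqref{eq:threshold} is the same as $\alpha s(\kappa-1)>1$. It implies $s>1$ and $Tm^{-\kappa}\le T^{-\delta}$.

The number $\rho_1^J$ is smaller than every negative power of $T$. Replacing all marks with $j>J$ by pure noise has squared Hellinger cost at most $CT\int\phi(C\rho_1^Jx)\nu(x)\,dx$, which is negligible by \eqref{eq:kar}. We therefore discard these marks, and write $\cG_T$ for what remains.

Fix an enumerated countable set $\Theta_0\subset\Theta$ that is dense for the metric $\sup_{j,u}|c_j-\tilde c_j|$. Each estimator below is the first element of $\Theta_0$ with a stated property, or a fixed element if there is none. This makes it measurable.

Let $\cE^{(n)}$ be the observation of $Y_1,\ldots,Y_n$ from \eqref{eq:model}. Let $\cG^{(n)}$ be the observation of the marked points with $U_i\le n/T$. The symbol $\otimes$ denotes independent observation of two experiments. We first show that either experiment can be given a short initial piece of the other.

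\begin{lemma}\label{lem:start}
Let $n=\lfloor T^\sigma\rfloor$ with $\sigma>0$ small enough. Then $n\le m$ and
\[
\Delta(\cE_T,\cE_T\otimes\cG^{(n)})+\Delta(\cG_T,\cE^{(n)}\otimes\cG_T)\le T^{-\delta}.
\]
\end{lemma}

\begin{proof}
We estimate the parameter crudely at $u=0$ in each experiment. All events discarded below have probability at most $T^{-\delta}$.

In $\cG_T$, take the earliest point with $|\xi_i|\ge T^{1/8}$. We may assume that $U_i\le T^{-1/2}$ and $\max_{j\le J}|\eta_{ij}|\le T^{1/16}$. Then $Z_{ij}/\xi_i=c_j(0)+O(T^{-1/16})$ for $j\le J$.

In $\cE_T$, let $\tau$ be the first $t>2J$ with $|Y_t|\ge T^{1/8}$ and $\max_{1\le j\le2J}|Y_{t-j}|\le T^{1/16}$. We may assume that $\max_{t\le T}|\epsilon_t|\le T^{2/\alpha}$. Lags beyond $J$ then contribute at most one to any coordinate of $Y=\Psi_\theta\epsilon$ or $\epsilon=\Psi_\theta^{-1}Y$.

Split $[1,\sqrt T]$ into blocks of length $3J+1$. With probability at least $\bar F(2T^{1/8})/2\ge T^{-1/4}$, the last innovation of a given block exceeds $2T^{1/8}$ in modulus while the others are bounded by $T^{1/32}$. We may assume that some block has this pattern, and then $\tau\le\sqrt T$. Applying $\Psi_\theta^{-1}$ shows that $\epsilon_\tau-Y_\tau$ and $\epsilon_{\tau-1},\ldots,\epsilon_{\tau-J}$ are $O(T^{1/16})$. As $\tau$ is a stopping time, we may assume the same of $\epsilon_{\tau+1},\ldots,\epsilon_{\tau+J}$. By Proposition \ref{prop:1},
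\[
Y_{\tau+j}/Y_\tau=(\Psi_\theta)_{\tau+j,\tau}+O(T^{-1/16})=\psi_j(0)+O(T^{-1/16}),\qquad j\le J .
\]

In either experiment, choose $\theta^\circ\in\Theta_0$ that reproduces the $J$ estimates within $JT^{-1/16}$. Suppose that $\sigma\le1/2$. By Proposition \ref{prop:1}, Assumption \ref{ass:2}(iii) and Lipschitz continuity, all coefficients of $a-a^\circ$, $b-b^\circ$ and $c-c^\circ$ are bounded by $T^{-1/17}$ on $[0,n/T]$.

Now simulate the missing factor at $\theta^\circ$. For $\cG^{(n)}$ the squared Hellinger error is at most $CnJ\bar F(T^{1/17})$, by \eqref{eq:hel} and \eqref{eq:kar}. For $\cE^{(n)}$, the conditional laws of $Y_t$ under $\theta$ and $\theta^\circ$ differ by the shift $((\Psi_{\theta^\circ}^{-1}\Psi_\theta-I)\epsilon)_t$. When $\max_{t\le n}|\epsilon_t|\le n^{2/\alpha}$, these shifts are bounded by $n^{1+2/\alpha}T^{-1/18}$, and Lemma \ref{lem:chain} applies. For small $\sigma$ both errors are at most $T^{-\delta}$. In the opposite direction one discards the extra factor.
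\end{proof}

Fix such a $\sigma$. For $n<t\le T$ put
\[
m_t=\min(t,m),\qquad\gamma_t=m_t^{-1/\alpha},\qquad\gamma_t^*=\gamma_t^2+\gamma_t/m_t .
\]
Let $\omega>0$ be a small constant, to be chosen last. We write $x\lesssim y$ if $x\le T^{C\omega}y$ for large $T$, with $C$ independent of $\omega$. This notation absorbs powers of $J$ and slowly varying factors. Since $\gamma_t\le n^{-1/\alpha}$, each quantity below that is $\lesssim\gamma_t$ is at most $T^{-\delta}$ when $\omega$ is small.

\begin{lemma}\label{lem:pilot}
In $\cG_T$ there are estimators $\hat\theta_t\in\Theta$, $n<t\le T$, and an event $\Omega_0$ of probability at least $1-1/T$ with the following properties. The estimator $\hat\theta_t$ uses only marked points with $U_i\le(t-J-1)/T$. On $\Omega_0$, for all $t$, every coefficient $g$ of $a-\hat a_t$, $b-\hat b_t$ or $c-\hat c_t$ satisfies
\[
|g|\lesssim\gamma_t,\qquad|\partial g|\lesssim T\gamma_t/m_t\qquad\text{on }[0,t/T].
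\]
\end{lemma}

\begin{proof}
Let $k=\lceil s\rceil$ and $h=m_t/T$. Note that $h^s\le\gamma_t$. Divide $[0,(t-J-1)/T]$ into consecutive windows of length $h/(4k)$, ignoring a last incomplete one. Call a point large if $|\xi_i|\ge T^{-\omega}/\gamma_t$. Say that $\tilde\theta$ fits it if $\max_{j\le J}|Z_{ij}-\xi_i\tilde c_j(U_i)|<T^\omega$. Choose $\hat\theta_t\in\Theta_0$ that fits more than half of the large points in every window.

The number of large points in a window is Poisson with mean $T^{\alpha\omega+o(1)}$. The true $\theta$ fits each of them independently, with probability at least $1-J\bar F(T^\omega)\to1$. Let $\Omega_0$ be the event that $\theta$ fits more than half of them, for every window and every $t$. Chernoff's bound and a union bound give $P(\Omega_0)\ge1-1/T$. On $\Omega_0$ a suitable element of $\Theta_0$ exists, since only finitely many strict inequalities are involved. Two majorities intersect. Hence every window contains a point $U_i$ at which $|c_j-\hat c_{t,j}|\le2T^{2\omega}\gamma_t$ for all $j\le J$.

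We use an elementary interpolation bound. Suppose that $\|g\|_{C^s}\le C$, and that an interval $I$ of length $h$ contains $k$ points, at mutual distance at least $h/(4k)$, where $|g|\le x$. Then
\begin{equation}\label{eq:interp}
\sup_I\,(|g|+h|\partial g|)\le C(x+h^s).
\end{equation}
Indeed, a Taylor polynomial of degree $k-1$ approximates $g$ and $h\,\partial g$ within $Ch^s$ on $I$, and Lagrange's formula bounds this polynomial and its derivative.

Every interval of length $h$ in $[0,t/T]$ contains at least $2k$ windows. Taking every other one and applying \eqref{eq:interp} proves the claim for $c_j-\hat c_{t,j}$ with $j\le J$. For $j>J$ it follows from geometric decay. Proposition \ref{prop:1} and Assumption \ref{ass:2}(iii) now give $|g|\lesssim\gamma_t$ for the coefficients of $a-\hat a_t$ and $b-\hat b_t$. A second use of \eqref{eq:interp} bounds their derivatives.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
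By Lemma \ref{lem:start}, it suffices to compare $\cE_T\otimes\cG^{(n)}$ with $\cE^{(n)}\otimes\cG_T$.

\medskip\noindent\emph{Step 1. Ordering the Poisson data in time.}
Consider $\cE^{(n)}\otimes\cG_T$, and call $((r-1)/T,r/T]$ the $r$th cell. Apply Lemma \ref{lem:couple} independently in the cells $n<r\le T$, obtaining $X_r$, $\chi_r$ and $D_r(\gamma)$. If $\chi_r=1$, let $U_r^*$ and $Z_{rj}^*$ be the time and the marks of the matched point. If $\chi_r=0$, put $U_r^*=r/T$ and draw artificial marks $Z_{rj}^*$ independently from $f$. In both cases
\[
Z_{rj}^*=\chi_rX_r\,c_j(U_r^*)+\eta_{rj}^*,\qquad j\le J .
\]
The variables
\begin{equation}\label{eq:iid}
\epsilon_r\quad(r\le n),\qquad X_r,\ \eta_{r1}^*,\ldots,\eta_{rJ}^*\quad(n<r\le T)
\end{equation}
are i.i.d.\ with density $f$. The added randomization does not involve $\theta$, so it leaves the experiment unchanged up to exact equivalence.

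Arrange the data as $W=(W_n,\ldots,W_{T+1})$, as follows.
\begin{itemize}[nosep]
\item $W_n$ consists of $Y_1,\ldots,Y_n$ and all marked points with $U_i\le n/T$.
\item For $n<t\le T$, $W_t$ consists of $X_t$, $\chi_t$, the design in cell $t$, and all $j$th marks of cell $t-j$, for every $j\le J$ with $t-j>n$.
\item $W_{T+1}$ consists of the remaining marks.
\end{itemize}
Let $Q_\theta$ be the law of $W$. The estimator $\hat\theta_t$ is a function of $W_{<t}$. We put $\hat\theta_{T+1}=\hat\theta_T$.

The \emph{residual} of a mark in $W_t$ is the mark minus its signal evaluated at $\hat\theta_t$. Under $Q_\theta$ and given $W_{<t}$, these residuals are independent of each other and of the rest of $W_t$. The residual of $Z_{ij}$ has density $f$ shifted by $\xi_i(c_j-\hat c_{t,j})(U_i)$. For $Z_{t-j,j}^*$ the shift is
\[
\lambda_{tj}=\chi_{t-j}X_{t-j}\,(c_j-\hat c_{t,j})(U_{t-j}^*).
\]
For $n+J<t\le T$, let $M_t=\max_{1\le j\le J}|X_{t-j}|$ and let $j_t$ be the first lag attaining it. Let $\zeta_t$ be the residual of $Z^*_{t-j_t,j_t}$, and put $\lambda_t=\lambda_{tj_t}$.

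\medskip\noindent\emph{Step 2. The two transformations.}
From $W$ we construct a time series. For $n<t\le n+J$ put $\hat e_t=X_t$. For $n+J<t\le T$ put
\begin{equation}\label{eq:ex}
(\hat e_t,\zeta_t')=\Gamma_{M_t}(X_t,\zeta_t).
\end{equation}
Define $Y_{n+1},\ldots,Y_T$ recursively by
\begin{equation}\label{eq:rec}
(\Psi_{\hat\theta_t}^{-1}Y)_t=\hat e_t .
\end{equation}
This is possible because the matrix is lower triangular with unit diagonal. Let $\Phi(W)$ consist of $Y$ and the marked points with $U_i\le n/T$.

Conversely, given data from $\cE_T\otimes\cG^{(n)}$, we know $W_n$ and generate $W_{n+1},W_{n+2},\ldots$ in turn.
\begin{itemize}[nosep]
\item Compute $\hat\theta_t$ from $W_{<t}$, and $\hat e_t$ from \eqref{eq:rec}.
\item If $t\le n+J$, put $X_t=\hat e_t$. Otherwise draw $\zeta_t'$ from $f$ and put $(X_t,\zeta_t)=\Gamma_{M_t}(\hat e_t,\zeta_t')$.
\item Draw $\chi_t$ and the design in cell $t$ from their conditional law given $X_t$.
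\item Draw all other residuals independently from $f$, and add back the signals evaluated at $\hat\theta_t$.
\end{itemize}
At time $T+1$ only the last operation is performed. This defines a Markov kernel that does not depend on $\theta$. Let $P_\theta'$ be the law of its output. Applying $\Phi$ to the output returns the input, because $\Gamma_M$ is an involution. Consequently
\begin{equation}\label{eq:both}
\Delta(\cE_T\otimes\cG^{(n)},\cE^{(n)}\otimes\cG_T)\le\sup_\theta\|P_\theta'-Q_\theta\| .
\end{equation}

\noindent\emph{Step 3. The conditional laws.}
Regard $Y$ as a function of $W$ and put $e=\Psi_\theta^{-1}Y$. For $t>n$, equation \eqref{eq:rec} reads
\begin{equation}\label{eq:mu}
\hat e_t=e_t+\mu_t,\qquad\mu_t=\sum_{j=1}^{t-1}d_{tj}e_{t-j},\qquad d_{tj}=(\Psi_{\hat\theta_t}^{-1}\Psi_\theta)_{t,t-j}.
\end{equation}
For $t\le n$ put $\hat e_t=e_t=\epsilon_t$ and $\mu_t=0$. The shift $\mu_t$ is a function of $W_{<t}$. Under $P_\theta'$, $e_t$ is the true innovation and is independent of $W_{<t}$. So $\hat e_t$ has conditional density $f_{\mu_t}$.

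Let $H_t^2$ be as in Lemma \ref{lem:chain}, for $P_\theta'$ and $Q_\theta$. Then $H_n^2=0$. For $n+J<t\le T$, the pair $(X_t,\zeta_t)$ has conditional law $\Gamma_{M_t}(f_{\mu_t}\otimes f)$ under $P_\theta'$, and $f\otimes f_{\lambda_t}$ under $Q_\theta$. Given $X_t$, the indicator $\chi_t$ and the new design have the same law under both. The other residuals are unshifted under $P_\theta'$. On $\Omega_0$ we have $|\lambda_{tj}|\lesssim\gamma_t|X_{t-j}|$, and in particular $|\lambda_t|\le M_t/2$. Lemma \ref{lem:swap} and \eqref{eq:hel} therefore give, on $\Omega_0$,
\begin{equation}\label{eq:Ht}
H_t^2\lesssim\phi(\mu_t-\lambda_t)+\phi(\gamma_tM_t)\bar F(M_t/2)+\sum_{j\le J,\,j\ne j_t}\phi(\gamma_tX_{t-j})+\sum_{j\le J}D_{t-j}(\gamma_t).
\end{equation}

\noindent\emph{Step 4. Comparing the two shifts.}
From now on we work under $Q_\theta$. Let $\Omega_1$ be the event that all variables \eqref{eq:iid} are bounded by $T^{2/\alpha}$. It has probability at least $1-T^{-1/2}$. In this step we stay on $\Omega_0\cap\Omega_1$.

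List the moduli of the variables \eqref{eq:iid} with $t-4J\le r<t$. Let $V_t$ be one plus the largest entry of this list, and let $S_t$ be its second largest entry. Put $\bar d_{tj}=(c_j-\hat c_{t,j})(t/T)$. By Lemma \ref{lem:pilot} and Proposition \ref{prop:1},
\begin{equation}\label{eq:d}
|d_{tj}|\le C\rho_1^j,\qquad|d_{tj}|+|\bar d_{tj}|\lesssim\gamma_t,\qquad|d_{tj}-\bar d_{tj}|\lesssim\gamma_t^* .
\end{equation}
The first two bounds imply $\sum_j\rho_1^{-j/2}|d_{tj}|\le1/2$. Induction in \eqref{eq:mu} then gives
\[
|e_r|\le2\max_{0\le j<r}\rho_1^{j/2}|\hat e_{r-j}| .
\]
By construction, for $r>n$ we have $|\hat e_r|\le\max\{|X_i|:r-J\le i\le r,\ i>n\}$. Thus $|e_r|\le2T^{2/\alpha}$ for all $r$, and lags beyond $J$ in \eqref{eq:mu} contribute less than any negative power of $T$. Since $\gamma_r\le C\gamma_t$ for $r\ge t-J$, we obtain
\begin{equation}\label{eq:e}
|e_r|\le2V_t\quad(t-2J\le r<t),\qquad|\mu_r|\lesssim\gamma_tV_t\quad(t-J\le r\le t).
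\end{equation}

Now let $t>n+J$ and $t-J\le r<t$. Either $\hat e_r=X_r$, or the coordinates were exchanged in \eqref{eq:ex}. In the second case $\hat e_r=\zeta_r=\eta^*+\lambda_r$, where $\eta^*=\eta^*_{r-j_r,j_r}$, and both $|X_r|$ and $|\zeta_r|$ are at most $M_r$. The numbers $M_r$, $|X_r|$ and $|\eta^*|$ are three different entries of the list. Hence
\[
|X_r|\le S_t,\qquad|\zeta_r|\le\min(|\eta^*|,M_r)+|\lambda_r|\le S_t+|\lambda_r|,\qquad|\lambda_r|\lesssim\gamma_tV_t .
\]
Together with \eqref{eq:e}, this shows in both cases that
\[
|e_r-X_r|\lesssim S_t+\gamma_tV_t .
\]
Insert this in the definition of $\mu_t$. Using \eqref{eq:d}, \eqref{eq:e} and $|X_{t-j}|\le S_t$ for $j\le J$, $j\ne j_t$, we find
\[
|\mu_t-\bar d_{tj_t}X_{t-j_t}|\lesssim\gamma_tS_t+\gamma_t^*V_t .
\]
Since $|U^*_{t-j_t}-t/T|\le(J+1)/T$, the derivative bound of Lemma \ref{lem:pilot} gives
\[
|\lambda_t-\chi_{t-j_t}\bar d_{tj_t}X_{t-j_t}|\lesssim\gamma_t^*V_t .
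\]
Hence $\phi(\mu_t-\lambda_t)\lesssim\phi(\gamma_tS_t)+\phi(\gamma_t^*V_t)+D_{t-j_t}(\gamma_t)$, and \eqref{eq:Ht} becomes
\begin{equation}\label{eq:final}
H_t^2\lesssim\phi(\gamma_tS_t)+\phi(\gamma_t^*V_t)+\phi(\gamma_tM_t)\bar F(M_t/2)+\sum_{j\le J}D_{t-j}(\gamma_t).
\end{equation}

\noindent\emph{Step 5. Summation.}
The right side of \eqref{eq:final} no longer involves the estimators. The variable $S_t$ is the largest of $O(J^4)$ pairwise minima of independent copies of $|\epsilon_1|$. Also, for an independent $\epsilon'$ with density $f$,
\[
\phi(\gamma_tM_t)\bar F(M_t/2)\le\E\bigl[\phi\bigl(2\gamma_t\min(M_t,|\epsilon'|)\bigr)\mid M_t\bigr].
\]
By \eqref{eq:two} and Lemma \ref{lem:couple}, the first, third and fourth terms of \eqref{eq:final} have expectation $\lesssim\gamma_t^{2\alpha}+\gamma_t^2$. By \eqref{eq:kar}, the second has expectation $\lesssim(\gamma_t^*)^\alpha$. Thus, for $n+J<t\le T$,
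\[
\E\bigl[H_t^2\,\I(\Omega_0\cap\Omega_1)\bigr]\lesssim m_t^{-2}+m_t^{-2/\alpha}+m_t^{-1-\alpha}\lesssim m_t^{-\kappa}.
\]

For $n<t\le n+J$, \eqref{eq:hel} and \eqref{eq:e} give $H_t^2\lesssim\phi(\gamma_tV_t)+\sum\phi(\gamma_t\xi_i)$ on $\Omega_0\cap\Omega_1$, where the sum runs over the preceding $J$ cells. Likewise $H_{T+1}^2\lesssim\sum\phi(\gamma_T\xi_i)$, summed over the last $J$ cells. By \eqref{eq:kar}, each of these $J+1$ bounds has expectation $\lesssim1/n$. Altogether,
\[
\E\Bigl[\I(\Omega_0\cap\Omega_1)\sum_tH_t^2\Bigr]\lesssim n^{-1}+n^{1-\kappa}+Tm^{-\kappa}.
\]
The right side is bounded by a negative power of $T$ that does not depend on $\omega$. For small $\omega$ the expectation is therefore at most $T^{-\delta}$. Markov's inequality and Lemma \ref{lem:chain}, with $x=T^{-\delta/2}$, bound \eqref{eq:both} by a negative power of $T$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}

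Part (i) holds because $\cG_T(\nu)$ depends on $\theta$ only through $\psi$. For (ii), transfer the estimator $\hat\theta_T$ of Lemma \ref{lem:pilot}, with $\omega$ small, to $\cE_T$, and use Proposition \ref{prop:1}.

For (iii), and for the rest of the paper, define $q_x$ by $\bar F(q_x)=1/x$. It is regularly varying with index $1/\alpha$. On $\Theta_1(s,L)$ we have $\sum_j|c_j-\tilde c_j|^2\le C|\beta-\tilde\beta|^2$. So, given the design, the laws of the marks under $\beta$ and $\tilde\beta$ satisfy
\begin{equation}\label{eq:cond}
H^2\le C\sum_i\phi\bigl(\xi_i(\beta-\tilde\beta)(U_i)\bigr).
\end{equation}
These conditional laws are mutually absolutely continuous, by Kakutani's theorem.

Compare $\beta\equiv0$ with $\beta\equiv w/q_T$ in $\cG_T(\nu)$, for small fixed $w$. A point with $|\xi_i|>q_T/w$ exists with limiting probability $1-e^{-w^\alpha}$. By \eqref{eq:hel}, the Hellinger distance is eventually at least $C^{-1}w^{\alpha/2}$. Next split according to whether some $|\xi_i|$ exceeds $yq_T$. By \eqref{eq:cond} and \eqref{eq:kar}, the total variation distance is at most $y^{-\alpha}+Cwy^{1-\alpha/2}+o(1)$. With $y=w^{-3/4}$, its upper limit is $o(w^{\alpha/2})$ as $w\downarrow0$.

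In a Gaussian shift experiment, total variation distance is at least a universal multiple of Hellinger distance. Asymptotic equivalence preserves both distances up to $o(1)$, which proves (iii). \qed

\subsection{Proof of Theorem \ref{thm:2}}

\begin{proof}[Proof of (a)]
Fix $\delta_0>0$. Consider the problem of choosing an index $\hat t\in\{1,\ldots,T\}$ and a number $\hat\beta$, where success means
\[
|\hat\beta-\beta(\hat t/T)|\le r_T:=w^2/q_T .
\]
In $\cE_T$, let $\hat t$ be the first $t\ge2$ with $|Y_{t-1}|\ge q_T/w$, and put $\hat\beta=Y_{\hat t}/Y_{\hat t-1}$. Such an index exists if $\max_{t<T}|\epsilon_t|\ge2q_T/w$. The innovation $\epsilon_{\hat t}$ is independent of the choice of $\hat t$. So the success probability is at least $(1-e^{-(w/2)^\alpha})(1-\bar F(w))-o(1)$, uniformly in $\beta$. Fix $w$ so that this eventually exceeds $1-\delta_0$.

\medskip\noindent\emph{The prior.}
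Let $h\to0$ and $Th\to\infty$, both at polynomial rates, and put $\Lambda_T=Th\,q_{Th}/q_T$. Let $g$ be smooth, with $\I_{[-1,1]}\le g\le\I_{[-2,2]}$. Set
\[
\beta(u)=q_{Th}^{-1}\sum_{i=0}^{\lceil1/h\rceil}\bigl\{\vartheta_i+\vartheta_i'\,(u/h-i)\bigr\}\,g(u/h-i),
\]
where the coefficients are i.i.d.\ with density $\cos^2(\pi x/2)$ on $[-1,1]$. Shifting one coefficient by $x$ changes its law by at most $C|x|$ in Hellinger distance. Also $\|\beta\|_{C^s}\le Ch^{-s}/q_{Th}$ and $\sup|\beta|\to0$.

We claim that there is $\Lambda_0>0$ with the following property. If $\limsup\Lambda_T<\Lambda_0$, every procedure in $\cG_T(\nu)$ has Bayes success probability at most $4\delta_0+o(1)$.

The claim implies (a). If $s<\alpha^{-2}$, take $h=T^{-\alpha/(1+\alpha)-\omega}$ with $\omega$ small. Then $\Lambda_T\to0$ and
\[
h^{-s}/q_{Th}=T^{(\alpha^2s-1)/(\alpha+\alpha^2)+O(\omega)}\to0 .
\]
So the prior is eventually supported on $\Theta_1(s,L)$, and $\liminf\Delta\ge1-5\delta_0$ for every $\delta_0$. In the boundary case take $\delta_0=1/10$ and $h=h_0T^{-\alpha/(1+\alpha)}$. Then $\Lambda_T\to h_0^{1+1/\alpha}$, which is below $\Lambda_0$ for small $h_0$. Since $h^{-s}/q_{Th}$ is bounded, the prior is supported on $\Theta_1(s,L)$ for large $L$.

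\medskip\noindent\emph{Proof of the claim.}
Let $y,d\in(0,1)$. Call a point dominant if its size exceeds $yq_T$ in modulus. Let $\mathcal D$ be the event that the time of every dominant point is at distance at least $d/T$ from the grid $\{t/T\}$, and that no two such times are within $4h$. Then $P(\mathcal D^c)\le2dy^{-\alpha}+o(1)$. Condition on a design in $\mathcal D$, and define
\[
v_i(u)=\begin{cases}3r_T\,g(u/h-i),&\text{if }[(i-2)h,(i+2)h]\text{ contains no dominant point},\\ (3r_TT/d)(u-U)\,g(u/h-i),&\text{if it contains one, at time }U.\end{cases}
\]
In both cases $|v_i(t/T)|\ge3r_T$ whenever $|t/T-ih|\le h$. Adding $v_i$ to $\beta$ shifts $(\vartheta_i,\vartheta_i')$ by $O(q_{Th}/q_T)$ in the first case, and by $O(\Lambda_T/d)$ in the second.

Let $N=\lceil4/\delta_0\rceil$. Identify $\beta$ with its coefficient vector, and let $p(\beta,z)$ be the joint density of $\beta$ and the marks $z$. Any randomization of the procedure is included in $z$. Put $p_{il}(\beta,z)=p(\beta-lv_i,z)$ for $0\le l<N$. The set $\{p_{il}<p/4\}$ has $p$-probability at most $4H^2(p,p_{il})$.

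Let $\hat\imath$ be the integer nearest to $\hat t/(Th)$. If $\hat\imath=i$, the procedure succeeds for at most one of the curves $\beta+lv_i$, $0\le l<N$. By a change of variables, the $p$-probability of success on $\{\hat\imath=i\}\cap\bigcap_l\{p_{il}\ge p/4\}$ is at most
\[
\frac4N\sum_{l<N}\int\I(\hat\imath=i,\ \text{success at }\beta+lv_i)\,p(\beta,z)\le\frac4N\,P(\hat\imath=i).
\]
The conditional success probability is therefore at most $\delta_0+4\sum_{i,l}H^2(p,p_{il})$.

By \eqref{eq:cond}, $H^2(p,p_{il})$ is at most $C$ times the sum of the squared coefficient shift and $\sum_k\phi(\xi_kv_i(U_k))$. Here $C$ may depend on $w$ and $N$, but not on $y$ or $d$. The indices $i$ of the first kind contribute at most
\[
Ch^{-1}(q_{Th}/q_T)^2+Cq_T^{-2}\sum_k\xi_k^2\,\I(|\xi_k|\le yq_T).
\]
The first term is $h^{2/\alpha-1}T^{o(1)}\to0$. By \eqref{eq:kar}, the second has expectation at most $Cy^{2-\alpha}+o(1)$.

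Each dominant point gives rise to at most five indices of the second kind. For these, $v_i$ vanishes at the dominant point and $|v_i|\le C\Lambda_T/(d\,q_{Th})$. Suppose that $\Lambda_0\le d$. By the Mecke formula and \eqref{eq:kar}, their expected contribution is eventually at most
\[
CT\bar\nu(yq_T)\Bigl\{(\Lambda_0/d)^2+Th\int\phi\Bigl(\frac{\Lambda_0x}{d\,q_{Th}}\Bigr)\nu(x)\,dx\Bigr\}\le Cy^{-\alpha}(\Lambda_0/d)^\alpha+o(1).
\]
The Bayes success probability is thus at most
\[
\delta_0+Cy^{2-\alpha}+2dy^{-\alpha}+Cy^{-\alpha}(\Lambda_0/d)^\alpha+o(1).
\]
Choosing $y$, then $d$, then $\Lambda_0$ small proves the claim.
\end{proof}

\begin{proof}[Proof of (b)]
We use the aliasing argument of Brown and Low (1996). For small $L_0>0$, the curves $0$ and $L_0T^{-s}\sin(2\pi Tu)$ belong to $\Theta_1(s,L)$ and give the same law in $\cE_T$. Since $\alpha s<1$, with probability tending to one the design contains a point with $|\sin(2\pi TU_i)|\ge1/2$ and $|\xi_i|\ge T^s\log T$. Its first mark distinguishes the two curves consistently. Their total variation distance in $\cG_T(\nu)$ thus tends to one, and $\Delta$ is at least half of it.
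\end{proof}

\begin{proof}[Proof of (c)]
As in Brown and Zhang (1998), we accumulate a small difference of Bayes risks over many intervals. Let $N=\lfloor T^{1/(\alpha s+1)-\omega}\rfloor$ with $\omega$ small, and let $A_T=A_0/q_{T/N}$. Let $g\not\equiv0$ be smooth and supported in $(0,1)$, with $0\le g\le1$. Put
\[
\beta(u)=A_T\sum_{i=0}^{N-1}\vartheta_i\,g(Nu-i),
\]
where the $\vartheta_i\in\{0,1\}$ are independent fair bits. Since $A_TN^s\to0$, these curves eventually lie in $\Theta_1(s,L)$. Each Poisson experiment splits into $N$ independent copies of a binary experiment.

In $\cG_T(\nu)$, the squared Hellinger distance in one copy is at most $CA_0^\alpha$, by \eqref{eq:cond} and \eqref{eq:kar}. Choose $A_0$ so that the total variation distance is at most $1/4$. The posterior probability $\pi_i$ of $\{\vartheta_i=1\}$ then satisfies $\E|2\pi_i-1|\le1/4$. Hence $\pi_i\in[1/4,3/4]$ with probability at least $1/2$. Put $v_T=\E[\pi_i(1-\pi_i)]$.

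The experiment $\cG_T(\nu^+)$ is equivalent to observing $\cG_T(\nu)$ together with independent marked points whose sizes have intensity $\I_{[1,2]}$. Let $p_0,p_1$ be the densities of the additional data in one interval, and put $I_T=TA_T^2/N\to0$. The Hellinger formula for Poisson processes and the lower bound in \eqref{eq:hel} give $H^2(p_0,p_1)\ge C^{-1}I_T$. Given $\pi_i$, the additional data reduce the expected posterior variance by
\[
\pi_i^2(1-\pi_i)^2\int\frac{(p_1-p_0)^2}{\pi_ip_1+(1-\pi_i)p_0}\ge\pi_i^2(1-\pi_i)^2H^2(p_0,p_1).
\]
So the Bayes risk for one bit under squared loss is at most $v_T-2\delta_0I_T$ in $\cG_T(\nu^+)$, for some fixed $\delta_0>0$.

Call $\hat\vartheta\in[0,1]^N$ successful if $\sum_i(\hat\vartheta_i-\vartheta_i)^2\le N(v_T-\delta_0I_T)$. By Chebyshev's inequality, the posterior means in $\cG_T(\nu^+)$ fail with probability at most $C/(NI_T^2)$. Now take any procedure in $\cG_T(\nu)$. Given the data and $\hat\vartheta$, the sum has independent terms, mean at least $\sum_i\pi_i(1-\pi_i)$ and variance at most $N$. In turn, $\sum_i\pi_i(1-\pi_i)$ has mean $Nv_T$ and variance at most $N$. So the procedure succeeds with probability at most $C/(NI_T^2)$. Finally,
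\[
NI_T^2=T^{\{1-s(4-2\alpha)\}/(\alpha s+1)+O(\omega)}\to\infty
\]
when $s<(4-2\alpha)^{-1}$ and $\omega$ is small.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akashi, F., Fokianos, K. and Hirukawa, J. (2022). Inference for non-stationary heavy tailed time series. arXiv:2212.11253.

Andrews, B., Calder, M. and Davis, R. A. (2009). Maximum likelihood estimation for $\alpha$-stable autoregressive processes. \emph{Ann. Statist.} 37, 1946--1982.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.

Bloomfield, P. (1973). An exponential model for the spectrum of a scalar time series. \emph{Biometrika} 60, 217--226.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 2384--2398.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 279--287.

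Buchmann, B. and M\"uller, G. (2012). Limit experiments of GARCH. \emph{Bernoulli} 18, 64--99.

Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. \emph{Ann. Statist.} 25, 1--37.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. \emph{Bernoulli} 15, 1--39.

Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. \emph{Stochastic Process. Appl.} 40, 145--180.

Davis, R. A. and Resnick, S. I. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.} 13, 179--195.

Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. \emph{Ann. Statist.} 38, 181--214.

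Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34, 1701--1732.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35.

Last, G. and Penrose, M. (2018). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Le Cam, L. and Yang, G. L. (2000). \emph{Asymptotics in Statistics: Some Basic Concepts}, 2nd ed. Springer.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. R. Stat. Soc. B} 67, 381--393.

Meister, A. and Rei{\ss}, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. \emph{Probab. Theory Related Fields} 155, 201--229.

Mikosch, T., Gadrich, T., Kl\"uppelberg, C. and Adler, R. J. (1995). Parameter estimation for ARMA models with infinite variance innovations. \emph{Ann. Statist.} 23, 305--326.

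Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. \emph{Ann. Statist.} 24, 2399--2430.

\endgroup
\end{document}
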